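# Sample Complexity of Rare Pattern Anomaly Detection by a Single Induction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Siddiqui, Fern, Dietterich and Das showed that rare pattern anomaly detection has finite sample complexity over pattern spaces of finite VC-dimension. Their proof quotes the Vapnik-Chervonenkis (VC) inequality and the Sauer-Shelah lemma. In this paper, we prove their theorem from first principles by one induction on the number of training points. The main observation is that a product measuring the estimation error obeys the same recursion as a weighted count of shattered sets, with the inequality reversed. The proof uses no ghost sample, random signs, Hoeffding bound or growth function. It also reduces the explicit sample size in the original theorem by a factor of at least eight.

## 1 INTRODUCTION

Many anomaly detectors flag a point when it lies in a region, or pattern, that contains unusually little of the training data. Siddiqui et al. [14] formalized this approach as Rare Pattern Anomaly Detection (RPAD) and gave it a Probably Approximately Correct (PAC) analysis. Their main result [14, Thm. 2] bounds the amount of training data in terms of the VC-dimension of the pattern space. Nearly all of its difficulty lies in showing that pattern frequencies converge uniformly to pattern probabilities, which they obtain from [4, Thms. 12.5 and 13.3]. A simpler proof must therefore simplify uniform convergence itself.

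Prior proofs of uniform convergence mostly follow Vapnik and Chervonenkis [17] and have two parts. The first reduces the pattern space to finitely many labelings by drawing a second, "ghost" sample and randomly exchanging points between the samples. The second counts the labelings with the Sauer-Shelah lemma [10, 12]. The shortest versions we know carry out the first part with Jensen's inequality, as in [5] and, recently for relative deviations, in [9]. Catoni's variant [2] also uses a second sample. For finite ground sets, Csikós and Mustafa [3] present a folklore argument that replaces it with repeated subsampling and Chernoff's bound. All of these need the Sauer-Shelah lemma as a separate step.

Our proof extends Pajor's inductive proof of that lemma [7] so that it bounds the estimation error directly. The counting observation in Equation 4 is Pajor's. Weighted counts of shattered sets are also used by Hanneke and Shaeiri [6], for cardinality and packing bounds, and Talagrand [15] related uniform convergence to the probability that random points are shattered. The product we study, and its lower bound through $1+t\ge e^{t-t^2}$, come from betting proofs of the law of large numbers [11]. Its expected supremum is a Shtarkov sum [13]. To our knowledge, the comparison of these two quantities in Theorem 1 is new.

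This paper proceeds as follows. First, we recall the RPAD setting and the result to be proved (Sections 2 and 3). Second, we give the complete proof (Section 4). Third, we explain how it applies to specific pattern spaces (Section 5). Finally, we compare it with earlier proofs (Section 6).

## 2 RARE PATTERN ANOMALY DETECTION

Let $\mathcal P$ be an unknown distribution on a Borel set $\mathcal X\subseteq\mathbb R^d$. A *pattern* is a function $h:\mathcal X\to\{0,1\}$, and $P(h)$ and $U(h)$ denote the probabilities of $\{h=1\}$ under $\mathcal P$ and under a known reference distribution. Given independent training points $X_1,\dots,X_N$ from $\mathcal P$, write

$$\widehat P(h)=\frac1N\sum_{i=1}^N h(X_i),\qquad f(h)=\frac{P(h)}{U(h)},\qquad \widehat f(h)=\frac{\widehat P(h)}{U(h)}.$$

Fix a nonempty pattern space $\mathcal H$. A point $x$ is a *$\tau$-outlier* if some $h\in\mathcal H$ has $h(x)=1$ and $f(h)\le\tau$. Otherwise it is *$\tau$-common*. A family of patterns *shatters* a set of points if it realizes every binary labeling of that set. The VC-dimension $\mathcal V_{\mathcal H}$ is the largest size of a set shattered by $\mathcal H$.

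We make explicit two conventions that are implicit in [14]. First, $U_{min}=\inf_{h\in\mathcal H}U(h)$ is positive. This quantity appears in the explicit bound of [14] and is treated there as a constant. Section 5 shows that the condition cannot be dropped.

Second, the VC inequality always requires a measurability condition (see [1]). We use the standard one [8, App. C]: the patterns can be indexed as $h_t$, with $t$ ranging over an analytic subset of a Polish space, so that $(t,x)\mapsto h_t(x)$ is Borel. The suprema and shattering events below are then described by projections of analytic sets, so they are universally measurable and Fubini's theorem applies. The condition holds for every countable family of Borel patterns and for all the pattern spaces in [14].

## 3 PROBABLY APPROXIMATELY CORRECT DETECTION

A detector with parameters $\tau,\epsilon>0$ and $0<\delta<1$ is *PAC-RPAD* if, for every $\mathcal P$, the following holds with probability at least $1-\delta$: it detects every $\tau$-outlier and rejects every $(\tau+\epsilon)$-common point. The algorithm RAREPATTERNDETECT of [14] detects $x$ exactly when some $h\in\mathcal H$ has $h(x)=1$ and $\widehat f(h)\le\tau+\epsilon/2$.

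The main theorem of [14] states that this algorithm is PAC-RPAD with sample complexity $O\big(\frac1{\epsilon^2}(\mathcal V_{\mathcal H}\log\frac1{\epsilon^2}+\log\frac1\delta)\big)$. Its proof gives the explicit sufficient condition

$$N\ge\frac{256}{\epsilon^2U_{min}^2}\left(\mathcal V_{\mathcal H}\log\frac{256}{\epsilon^2U_{min}^2}+\log\frac8\delta\right).\tag{1}$$

All logarithms are natural.

## 4 FINITE SAMPLE COMPLEXITY OF RPAD

We first compare the estimation error with a count of shattered sets. The sample complexity then follows from Markov's inequality.

### 4.1 ESTIMATION ERROR AND SHATTERED SETS

Fix $0<\theta\le1$. Say that a family $\mathcal G$ shatters an index set $S\subseteq\{1,\dots,n\}$ if every binary labeling of $S$ has the form $i\mapsto h(X_i)$ with $h\in\mathcal G$. In particular, the empty set is shattered exactly when $\mathcal G$ is nonempty. Define

$$W_n(\mathcal G)=\sup_{h\in\mathcal G}\ \prod_{i=1}^n\Big(1+\theta\big(h(X_i)-P(h)\big)\Big),\qquad Z_n(\mathcal G)=\sum_{\substack{S\subseteq\{1,\dots,n\}\\ \mathcal G\text{ shatters }S}}\theta^{|S|},$$

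with $W_n(\emptyset)=0$. Every factor of the product is nonnegative, and the product is large when $h$ is overrepresented in the sample.

**Theorem 1.** *For every pattern family $\mathcal G$ and every $n\ge0$, we have $E[W_n(\mathcal G)]\le E[Z_n(\mathcal G)]$.*

*Proof.* We use induction on $n$, for all families at once. When $n=0$, both sides are $1$ if $\mathcal G$ is nonempty and $0$ otherwise. Let $n\ge1$ and write $\mathcal G_{x,b}=\{h\in\mathcal G:h(x)=b\}$. The last factor of the product is a sum of three nonnegative terms:

$$1+\theta\big(h(X_n)-P(h)\big)=(1-\theta)+\theta\,h(X_n)+\theta\int\big(1-h(x)\big)\,d\mathcal P(x).\tag{2}$$

For $h\in\mathcal G$, the numbers $h(x)$ and $1-h(x)$ are the indicators of $h\in\mathcal G_{x,1}$ and $h\in\mathcal G_{x,0}$. Multiplying Equation 2 by the first $n-1$ factors and bounding each term by its supremum therefore gives

$$W_n(\mathcal G)\le(1-\theta)W_{n-1}(\mathcal G)+\theta\,W_{n-1}(\mathcal G_{X_n,1})+\theta\int W_{n-1}(\mathcal G_{x,0})\,d\mathcal P(x).\tag{3}$$

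Now let $S\subseteq\{1,\dots,n-1\}$. If one of $\mathcal G_{X_n,1}$ and $\mathcal G_{X_n,0}$ shatters $S$, then $\mathcal G$ shatters $S$. If both do, then $\mathcal G$ also shatters $S\cup\{n\}$, which has weight $\theta\cdot\theta^{|S|}$. Summing over $S$ gives

$$Z_n(\mathcal G)\ge(1-\theta)Z_{n-1}(\mathcal G)+\theta\,Z_{n-1}(\mathcal G_{X_n,1})+\theta\,Z_{n-1}(\mathcal G_{X_n,0}).\tag{4}$$

Take expectations in Equations 3 and 4, using that $X_n\sim\mathcal P$ is independent of the earlier points. The induction hypothesis applies to $\mathcal G$ and to each fixed family $\mathcal G_{x,b}$, so

$$\begin{aligned}
E[W_n(\mathcal G)]&\le(1-\theta)E[W_{n-1}(\mathcal G)]+\theta\int E\big[W_{n-1}(\mathcal G_{x,1})+W_{n-1}(\mathcal G_{x,0})\big]\,d\mathcal P(x)\\
&\le(1-\theta)E[Z_{n-1}(\mathcal G)]+\theta\int E\big[Z_{n-1}(\mathcal G_{x,1})+Z_{n-1}(\mathcal G_{x,0})\big]\,d\mathcal P(x)\\
&\le E[Z_n(\mathcal G)].\qquad\square
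\end{aligned}$$

### 4.2 SAMPLE COMPLEXITY FOR FINITE VC-DIMENSION

**Theorem 2.** *Let $\mathcal H$ have finite VC-dimension $\mathcal V_{\mathcal H}$. If $\epsilon U_{min}\le2$, then* RAREPATTERNDETECT *is PAC-RPAD whenever*

$$N\ge\frac{32}{\epsilon^2U_{min}^2}\left(\mathcal V_{\mathcal H}\log\frac{8}{\epsilon U_{min}}+\log\frac2\delta\right).\tag{5}$$

*If $\epsilon U_{min}>2$, any $N\ge1$ suffices.*

*Proof.* Set $\theta=\epsilon U_{min}/8$. It is enough to show that, with probability at least $1-\delta$,

$$|\widehat P(h)-P(h)|\le4\theta\quad\text{for all }h\in\mathcal H.\tag{6}$$

Indeed, Equation 6 gives $|\widehat f(h)-f(h)|\le\epsilon/2$ for all $h$. A $\tau$-outlier then satisfies a pattern with $\widehat f(h)\le\tau+\epsilon/2$ and is detected. Every pattern satisfied by a $(\tau+\epsilon)$-common point has $\widehat f(h)>\tau+\epsilon/2$, so that point is rejected. If $\epsilon U_{min}>2$, Equation 6 always holds, so assume $\theta\le1/4$.

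Every shattered set has at most $\mathcal V_{\mathcal H}$ elements. Hence

$$Z_N(\mathcal H)\le\sum_{S\subseteq\{1,\dots,N\}}\theta^{\,2|S|-\mathcal V_{\mathcal H}}=\theta^{-\mathcal V_{\mathcal H}}(1+\theta^2)^N\le\theta^{-\mathcal V_{\mathcal H}}e^{N\theta^2}.$$

For $|t|\le1/2$ we have $1+t\ge e^{t-t^2}$, because $\log(1+t)-t+t^2$ vanishes at $0$ and its derivative $t(1+2t)/(1+t)$ has the sign of $t$ on $(-1/2,1/2)$. So if some $h$ has $\widehat P(h)-P(h)>4\theta$, then

$$W_N(\mathcal H)\ge\exp\Big(N\theta\big(\widehat P(h)-P(h)\big)-N\theta^2\Big)\ge e^{3N\theta^2}.$$

By Markov's inequality and Theorem 1, this has probability at most $\theta^{-\mathcal V_{\mathcal H}}e^{-2N\theta^2}$, which is at most $\delta/2$ by Equation 5. The family $\{1-h:h\in\mathcal H\}$ shatters the same sets as $\mathcal H$, so the same bound holds for deviations in the other direction. This proves Equation 6. $\square$

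For $\epsilon U_{min}\le2$, the right side of Equation 5 is at most one eighth of the right side of Equation 1. Theorem 2 thus gives the main theorem of [14] in both its asymptotic and its explicit form.

## 5 APPLICATION TO SPECIFIC PATTERN SPACES

The dimension bounds in [14, Sec. 5] can be substituted directly into Equation 5. They are $d+1$ for halfspaces, $2d$ for axis aligned hyper rectangles, $O(d)$ for stripes, and $O(d^2)$ for ellipsoids and shells. As with Equation 1, each space must first be restricted to patterns whose reference probability is at least some fixed positive number. This cannot increase the VC-dimension.

The restriction is needed by the algorithm itself. Let $\mathcal P$ and the reference distribution both be uniform on $[0,1]$, let $\mathcal H$ consist of all subintervals of positive length, and take $\tau=\epsilon=1/4$. Then $f(h)=1$ for all $h$, so every point is $(\tau+\epsilon)$-common. However, every point outside the training set lies in an interval containing no training point. It is therefore detected, however large $N$ is.

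## 6 COMPARISON WITH EARLIER PROOFS

Written out in full, the short symmetrization proofs [5, 9] have the following steps.

1. Replace the probabilities by frequencies in a ghost sample.
2. Introduce random signs by exchanging points between the two samples.
3. Condition on both samples and sum over the labelings that they admit.
4. Bound the exponential moment of each sum of random signs.
5. Prove the Sauer-Shelah lemma to count the labelings.
6. Estimate a binomial sum and convert the moment bound into a tail bound.

Our proof keeps the induction of step 5 and the calculation of step 6. Steps 1 to 3 are replaced by the identity in Equation 2, used inside that same induction. In place of step 4 there is only the scalar inequality $1+t\ge e^{t-t^2}$. In addition, our tail bound contains no power of $N$, so the implicit inequality in $N$ and $\log N$ that is solved in [14] does not arise.

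The saving comes from the treatment of $P(h)$. This number is not determined by the labels that $h$ gives to the sample, which is why earlier proofs introduce a second sample and then mix it with the first. Equation 2 puts $h(X_n)$ and $P(h)$ in separate summands, and each summand constrains $h$ at only one point. Linearity of expectation then lets us treat the two points as the same point, at which the constraints $h(x)=1$ and $h(x)=0$ split the family exactly as in Pajor's induction.

## 7 SUMMARY

We gave a self-contained proof of the sample complexity theorem for RPAD, with smaller constants than the original. The proof consists of one induction, which bounds a product of centered observations by a weighted count of shattered sets, followed by Markov's inequality. The argument for Equation 6 uses nothing specific to anomaly detection, so it also proves the classical VC uniform convergence theorem. Like the bound of [14], ours contains a factor $\log(1/\epsilon)$. Chaining is known to remove this factor [16], and we do not know whether an induction of the present kind can do so.
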